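# When Does AIC Identify the Null Region in a Functional Linear Model?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Existing theory for region selection by an information criterion requires a penalty far heavier than that of AIC. We ask whether this is necessary when the criterion chooses both the number of knots and a subset of B-splines made of long runs. We assume a covariance of finite Sobolev order, a kurtosis bound, sub-Gaussian errors, and a slope that is nonzero almost everywhere on its support. Suppose the covariance is a Green's function, as for Brownian motion, and the null region is nontrivial. Then AIC identifies this region in Lebesgue measure if and only if the slope is not a spline on a uniform grid, that is, if and only if every candidate model is wrong. No smoothness of the slope is needed, and the same model is asymptotically loss efficient. For a wider class, including Matérn and fractional Brownian predictors, consistency holds when the spline approximation errors of the slope decay regularly. Counterexamples show the roles of the penalty, the choice of knots and the dependence between distant parts of the curve.

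**Key words and phrases:** AIC, functional data, generalized cross validation, loss efficiency, spline, support estimate

## 1. Introduction

Consider independent observations from the centered functional linear model (FLM)

$$Y_i=\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with a fixed nonzero slope $\beta\in L^2[0,1]$. The active region is $A(\beta)=\{\beta\ne0\}$, and its complement $N(\beta)$ is the null region. Writing $|\cdot|$ for Lebesgue measure or cardinality, we call an estimate $\hat N$ *region selection consistent* if $|\hat N\triangle N(\beta)|\to0$ in probability.

James et al. (2009), Zhou et al. (2013), Lin et al. (2017) and Guan et al. (2020) estimate the null region with sparsity penalties. Their guarantees concern smooth slopes and prescribed tuning sequences. Hall and Hooker (2016) penalize a truncation point. They doubt that standard tuning methods are suitable, and calibrate the penalty on a parametric surrogate. Park et al. (2016) grow a region by cross validation, with an additional stopping threshold.

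The closest work is that of Huang and Wang, whose criterion FICf selects subsets of B-splines on a grid of $P$ cells, subject to minimal run lengths. Their conditions force the charge per basis function to diverge. They also require the eigenvalues of the Gram matrix of the scores $\int X_iB_j$ to be of order $P^{-1}$. This cannot hold as $P\to\infty$ for a fixed predictor with $\mathrm E\|X\|^2<\infty$. Indeed,

$$\sum_j\Big(\int XB_j\Big)^2\le\sum_j\int B_j\int X^2B_j\le P^{-1}\|X\|^2,$$

so the smallest eigenvalue is $O_p(P^{-2})$.

In this paper we keep their run-length restrictions, allow a compact covariance, and let the criterion choose $P$. We ask whether ordinary AIC then finds the region. Classical theory suggests that it does not, because AIC overfits when a candidate is correct. When no candidate is correct, AIC predicts efficiently (Li, 1987; Shao, 1997), and related oracle inequalities hold in the FLM (Brunel et al., 2016). These results say nothing about where the selected basis functions lie.

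Prediction and location can disagree in two ways. A curve can be interpolated from a fine comb of its values, so most of the active region can be dropped with little loss. Also, basis functions in the null region are correlated with the approximation error, so they can improve prediction. Both effects can defeat AIC, as we show by example. Our main theorems give conditions under which neither does. To our knowledge, they are the first to show that a prediction criterion, with no separate sparsity parameter, recovers the null region in the FLM.

Section 2 defines the criteria, Section 3 states the main results, and Section 4 gives the counterexamples. Section 5 concludes. Complete proofs are in the supplementary material that follows it.

## 2. Methodology

### 2.1 Spline Approximation

Fix a degree $d\ge1$. Let $S_P$ be the space of splines of degree $d$ on $[0,1]$ with simple knots at the multiples of $1/P$, and let $B_1,\dots,B_{P+d}$ be its B-spline basis. We say that $\beta$ *is a spline* if $\beta\in S_P$ for some $P$.

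A candidate is a pair $m=(P,M)$ with $P\le\bar P$ and $\emptyset\ne M\subset\{1,\dots,P+d\}$. Each maximal run of consecutive integers in $M$ must have length at least $d_A(P)$, and successive runs must be separated by at least $d_N(P)$ integers. We require $1\le d_A,d_N\le P+d$ and

$$\frac{d_A(P)}{\log P}\to\infty,\qquad \frac{d_A(P)+d_N(P)}{P}\to0,\qquad \bar P=n^{1/2-o(1)}=o(n^{1/2}).$$

One choice is $d_A=d_N=\lceil\log^2(P+1)\rceil$ and $\bar P=\lceil n^{1/2}/\log n\rceil$.

Let $V_m=\operatorname{span}\{B_j:j\in M\}$ and $A(m)=\bigcup_{j\in M}\operatorname{supp}B_j$. The full candidate at level $P$ is denoted by $F_P$.

### 2.2 The Criteria

Let $H_m$ be the hat matrix of least squares over $V_m$, and let $\mathrm{RSS}(m)=\|(I-H_m)\boldsymbol Y\|^2$. We select a minimizer $\hat m=(\hat P,\hat M)$ of

$$\mathrm{RSS}(m)+\lambda_n\hat\sigma^2|M|. \tag{2.1}$$

Here $\hat\sigma^2$ is a consistent estimate of the error variance, such as $\mathrm{RSS}(F_{\bar P})/n$. We also allow

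$$\mathrm{AIC}(m)=n\log\mathrm{RSS}(m)+2|M|,\qquad \mathrm{GCV}(m)=\frac{\mathrm{RSS}(m)}{(1-|M|/n)^{2}},$$

for which we set $\lambda_n=2$. The estimates are $\hat A=A(\hat m)$ and $\hat N=[0,1]\setminus\hat A$. Except in Theorem 4(a), we assume that

$$\liminf\lambda_n>1,\qquad \lambda_n=o(n). \tag{2.2}$$

This covers Mallows' $C_p$, with $\lambda_n=2$, and the BIC penalty $\lambda_n=\log n$.

## 3. Theoretical Properties

Let $K$ be the covariance operator of $X$, and put $\langle u,v\rangle_K=\langle Ku,v\rangle$. Functions on $[0,1]$ are extended by zero. The norm of the Sobolev space $H^\gamma=H^\gamma(\mathbb R)$ is $\|\cdot\|_\gamma$, and $\|\cdot\|$ is the $L^2$ or Euclidean norm. We assume the following.

**(A1)** The errors are sub-Gaussian and independent of $X$, with mean zero and variance $\sigma^2>0$. Also $\mathrm EX=0$, $\mathrm E\|X\|^2<\infty$, and $\mathrm E\langle X,u\rangle^4\le C\|u\|_K^4$ for all $u\in L^2[0,1]$.

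**(A2)** For some $a\in(1/2,d+1]$, all $u\in L^2[0,1]$ and all $\psi\in C_c^\infty(0,1)$,
$$\|u\|_K\le C\|u\|_{-a},\qquad |\langle u,\psi\rangle|\le C\|u\|_K\|\psi\|_a .$$

The kurtosis bound is that of Cai and Yuan (2012). Assumption (A2) places the reproducing kernel space of $X$ between two Sobolev spaces of order $a$; compare Ritter et al. (1995). The procedure does not use the value of $a$.

Our first result shows that no signal is lost and that prediction is efficient. Let $\boldsymbol f=(\langle X_i,\beta\rangle)_{i\le n}$ and $L(m)=\|H_m\boldsymbol Y-\boldsymbol f\|^2$.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) $|\hat N\cap A(\beta)|\to0$ in probability.*

*(b) If $\beta$ is not a spline and $\lambda_n=2$, then $L(\hat m)/\min_mL(m)\to1$ in probability.*

Part (b) adapts the classical efficiency theorem. Part (a) rests on an uncertainty principle. Combs with $k$ teeth that omit a fixed part of the active region have error at least of order $k^{-a}$. Full spline spaces of dimension $k$ have error $o(k^{-a})$ for every square-integrable slope.

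To exclude false discoveries, we need a condition on distant parts of the curve.

**(A3)** Let $U\subset[0,1]$ and $V\subset(0,1)$ be disjoint compact sets, supporting $u_k\in L^2$ and $v_k\in L^2$, respectively. If $\sup_k\|u_k\|_K<\infty$ and $v_k\to0$ weakly in $H^{-a}$, then $\langle u_k,v_k\rangle_K\to0$.

This is a compactness condition on cross-correlations. Separated parts of $X$ may be strongly correlated, but their fine details may not echo each other. The following condition is stronger, by Lemma 5.

**(A3′)** The order $a$ is an integer, and $K\mathcal D\psi=\psi$ for all $\psi\in C_c^\infty(0,1)$. Here $\mathcal D$ is a differential operator of order $2a$ with smooth coefficients on $[0,1]$ and a nowhere vanishing leading coefficient.

Provided $d\ge a-1$, assumptions (A2) and (A3′) hold for Brownian motion, the Ornstein–Uhlenbeck process and Matérn processes of half-integer smoothness.

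Assumptions (A2) and (A3) hold whenever $X$ is stationary, its spectral density is comparable to $(1+\xi^2)^{-a}$, and its covariance is smooth away from the origin. This includes Matérn processes of any smoothness. They also hold for fractional Brownian motion with Hurst index $a-1/2$. There $\|u\|_K^2=c\int|\hat u(\xi)-\hat u(0)|^2|\xi|^{-2a}d\xi$. In both cases, $Ku_k$ and all its derivatives are bounded near $V$, which gives (A3).

For the slope, write $E_P=\inf_{s\in S_P}\|\beta-s\|$ and consider two conditions.

**(A4)** $\beta\ne0$ almost everywhere on its closed support.

**(A5)** For some integer $r\ge2$, we have $0<E_{rP}\le E_P/2$ for all large $P$.

Assumption (A4) allows infinitely many active intervals and imposes no condition on how $\beta$ approaches zero. Assumption (A5) resembles the polished tail condition of Szabó et al. (2015), and holds whenever $E_P\asymp P^{-s}$ for some $s>0$. With cubic splines, it covers piecewise smooth slopes with a jump or a kink, including Cases I and II of Huang and Wang.

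**Theorem 2.** *Assume (A1), (A2) and (A4). Suppose that either*

*(i) (A3) and (A5) hold; or*

*(ii) (A3′) holds and $\beta$ is not a spline.*

*Then $\hat N$ is region selection consistent.*

In case (ii), the exception for splines is exact.

**Theorem 3.** *Assume (A1), (A2), (A3′), (A4) and $|N(\beta)|>0$. For AIC, GCV, or (2.1) with a constant $\lambda_n>1$, the estimate $\hat N$ is region selection consistent if and only if $\beta$ is not a spline.*

Under these assumptions, AIC identifies the true region exactly when it has no true model to identify. It is then also loss efficient. This does not conflict with the incompatibility theorem of Yang (2005), which concerns exact model selection and uniform risk.

## 4. Counterexamples

The next theorem describes three ways in which the conclusion fails.

**Theorem 4.** *Assume (A1) and (A2).*

*(a) If (2.1) is used with a constant $\lambda_n\in(0,1)$, then $|\hat N|\to0$ in probability, for every $\beta$.*

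*(b) If the search is restricted to $P=\bar P$ and $d_A+d_N=P^{o(1)}$, then $|\hat A|\to0$ in probability, for every $\beta$.*

*(c) There are a Gaussian predictor satisfying (A2) with $a=1$, a slope satisfying (A4) and (A5), and $\delta>0$, such that $\Pr\{|\hat N\triangle N(\beta)|\ge\delta\}\to1$ for every penalty in (2.2).*

Part (a) is an instance of the minimal penalty phenomenon of Birgé and Massart (2007). Part (b) shows that the choice of $P$ matters: on a frozen fine grid, the criterion selects a comb. It does not apply to run lengths proportional to $P$, which Huang and Wang use in practice. In part (c), the null region contains a magnified noisy copy of a short active interval, and the criterion uses this copy in place of a finer grid. Hence (A3) cannot be dropped.

## 5. Concluding Remarks

Under the conditions of Theorem 2, region selection needs no penalty beyond the one that is optimal for prediction. The criterion makes the grid only as fine as prediction requires. At that resolution, it cannot afford to omit part of the active region, and it gains too little from including part of the null region.

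The results are asymptotic for a fixed slope, and concern exact minimizers with least squares fits. We do not obtain a rate for the region, an estimate of the number of intervals, or a fast search algorithm. We also do not know whether (A5) can be replaced in Theorem 2(i) by the condition that $\beta$ is not a spline.

## Supplementary Material

Let $\Pi_P$ be the $L^2$ projection onto $S_P$. Let $\beta_m$ and $\beta_P$ be the $K$-orthogonal projections of $\beta$ onto $V_m$ and $S_P$. Put

$$R(m)=\|\beta-\beta_m\|_K^2,\qquad R_P=R(F_P),\qquad \tau=(\lambda_n-1)\sigma^2/n.$$

Under (2.2), $\tau\to0$ and $n\tau\ge c\lambda_n$. Stochastic order symbols are uniform over candidates. By mollification, the $K$ inner product and (A3) extend to elements of $H^{-a}$ with compact support in $(0,1)$.

### S1. Spline Estimates

We use the following standard facts (Schumaker, 2007):

- $\|\phi-\Pi_P\phi\|_{L^2(0,1)}\le CP^{-a}\|\phi\|_a$;
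- the coefficients of $b=\sum b_jB_j$ satisfy $b_j^2\le CP\|b\|^2_{L^2(\operatorname{supp}B_j)}$;
- the eigenvalues of the matrix $(\langle B_i,B_j\rangle)$ are of order $P^{-1}$.

The last matrix is banded. Hence the entries of its inverse are at most $CP\theta^{|i-j|}$ in absolute value, for some $\theta<1$ (Demko et al., 1984).

**Lemma 1.** *Assume (A2).*

*(a) $\|u-\Pi_Pu\|_{-a}\le CP^{-a}\|u-\Pi_Pu\|$. In particular, $R_P\le CP^{-2a}E_P^2$.*

*(b) If $G$ is a union of cells and $s\in S_P$, there is $\psi\in C_c^\infty(\operatorname{int}G)$ with*
$$\langle s,\psi\rangle\ge c\|s\|^2_{L^2(G)},\qquad \|\psi\|_\gamma\le C_\gamma P^\gamma\|s\|_{L^2(G)}\quad(\gamma\ge0).$$
*In particular, $\|s\|\le CP^a\|s\|_K$.*

*(c) Let $z\in L^2$ be supported in a fixed compact subset of an open set $U\subset(0,1)$. For large $P$, some combination $s$ of B-splines supported in $U$ satisfies $\|z-s\|_{-a}\le CP^{-a}\|z\|$.*

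*(d) $\|\chi u\|_{-a}\le C_\chi\|u\|_K$ for $\chi\in C_c^\infty(0,1)$.*

*Proof.* For (a), use $\langle u-\Pi_Pu,\phi\rangle=\langle u-\Pi_Pu,\phi-\Pi_P\phi\rangle$.

For (b), multiply $s$ on each cell of $G$ by a rescaled copy of a fixed nonnegative bump. Scaling and the equivalence of norms on polynomials give the bounds for integer $\gamma$. Interpolation gives the rest.

For (c), delete from $\Pi_Pz$ the B-splines not supported in $U$. Their coefficients are at most $CP\theta^{cP}\|z\|$. Now apply (a).

Part (d) follows from (A2) by duality. ∎

### S2. Stochastic Estimates

Write $\|u\|_n^2=n^{-1}\sum_i\langle X_i,u\rangle^2$.

**Lemma 2.** *Uniformly over $P\le\bar P$ and $s\in S_P$,*
$$\|s\|_n^2=\{1+o_p(1)\}\|s\|_K^2,\qquad \|\beta-s\|_n^2=\{1+o_p(1)\}\|\beta-s\|_K^2+o_p(\bar P^{-2a}).$$

*Proof.* By Lemma 1(a) and the min–max principle, the eigenvalues of $K$ satisfy $\nu_j\le Cj^{-2a}$. For $\nu=\bar P^{-2a}$, this gives $\sum_j\nu_j/(\nu_j+\nu)\le C\bar P$. Let $\hat K=n^{-1}\sum_iX_i\otimes X_i$. By (A1),

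$$\mathrm E\|(K+\nu)^{-1/2}(\hat K-K)(K+\nu)^{-1/2}\|_{\rm HS}^2\le n^{-1}\mathrm E\|(K+\nu)^{-1/2}X\|^4\le C\bar P^2/n\to0.$$

Thus $|\|u\|_n^2-\|u\|_K^2|\le o_p(1)(\|u\|_K^2+\nu\|u\|^2)$ for all $u$. It remains to use $\|s\|\le CP^a\|s\|_K$ and $\|\beta-s\|\le C+CP^a\|\beta-s\|_K$. The latter follows by applying Lemma 1(a) and (b) to $\beta-\Pi_P\beta$ and $\Pi_P\beta-s$, respectively. ∎

Write $H_Q=H_{F_Q}$ and $x_m=(I-H_m)\boldsymbol f$. For multiples $Q\le\bar P$ of $P$, write $y_{m,Q}=(H_Q-H_m)\boldsymbol f$. By Lemma 2,

$$\|x_m\|^2/n=\{1+o_p(1)\}R(m)+o_p(\bar P^{-2a}). \tag{S.1}$$

**Lemma 3.** *There are constants $\kappa_P\to0$ and a variable $W=O_p(1)$ such that, with probability tending to one, all candidates satisfy*

$$|\varepsilon^TH_m\varepsilon-\sigma^2|M||\le W\kappa_P|M|,\qquad |\varepsilon^Tx|\le W\kappa_P|M|^{1/2}\|x\|\quad(x=x_m,\ y_{m,P}), \tag{S.2}$$

$$\Big|\|y_{m,Q}\|-\{1+o_p(1)\}\sqrt{n\{R(m)-R_Q\}}\Big|\le W\kappa_QQ^{1/2}. \tag{S.3}$$

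*Proof.* Put $c_P=4\log(P+d+1)/d_A(P)$, so that $c_P\to0$. There are at most $(P+d)^{2k}$ sets with $k$ runs, and each has $|M|\ge kd_A(P)$. Hence, for $t\ge1$,

$$\sum_me^{-tc_P|M|}\le2\sum_{P\ge1}(P+d+1)^{2-4t}. \tag{S.4}$$

The right side is finite and tends to zero as $t\to\infty$.

Condition on the design. By Lemma 2, we may assume that $H_m$ has rank $|M|$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$|\varepsilon^TH_m\varepsilon-\sigma^2|M||\le C(\sqrt{|M|u}+u)$$

with probability at least $1-2e^{-u}$. Also $|\varepsilon^Tx|\le C\sqrt u\|x\|$ with that probability. Taking $u=tc_P|M|$ and using (S.4) proves (S.2) for $\kappa_P\ge\sqrt{c_P}$.

For (S.3), let $\boldsymbol r_Q=(\langle X_i,\beta-\beta_Q\rangle)_i$. By Lemma 2 and Pythagoras' theorem,

$$\|(H_Q-H_m)(\boldsymbol f-\boldsymbol r_Q)\|^2=n\min_{s\in V_m}\|\beta_Q-s\|_n^2=\{1+o_p(1)\}n\{R(m)-R_Q\}.$$

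It therefore suffices to bound $\|H_Q\boldsymbol r_Q\|$. Let $Z_Q$ be the matrix of scores on a $K$-orthonormal basis of $S_Q$. With probability tending to one, $\|H_Q\boldsymbol r_Q\|^2\le2n^{-1}\|Z_Q^T\boldsymbol r_Q\|^2$ for all $Q\le\bar P$. Orthogonality and (A1) give

$$\mathrm E\,n^{-1}\|Z_Q^T\boldsymbol r_Q\|^2\le CQR_Q\le CQ^{1-2a}.$$

For $0<\delta<2a-1$, the sum $\sum_QQ^{\delta-1}n^{-1}\|Z_Q^T\boldsymbol r_Q\|^2$ thus has bounded expectation. Take $\kappa_P=\max(\sqrt{c_P},P^{-\delta/2})$. ∎

For fixed $\eta>0$, the inequality $W\kappa_P>\eta$ can hold only for $P=O_p(1)$. Expanding the residual sum of squares and using (S.2), we obtain

$$\big|\mathrm{RSS}(m)-\|\varepsilon\|^2-\|x_m\|^2+\sigma^2|M|\big|\le\eta(\|x_m\|^2+|M|)+O_p(1). \tag{S.5}$$

In particular, $\mathrm{RSS}(F_{\bar P})/n\to\sigma^2$ in probability. Each criterion in Section 2.2 satisfies, for all candidates $m$,

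$$\mathrm{RSS}(\hat m)-\mathrm{RSS}(m)\le\lambda_n\sigma^2(|M|-|\hat M|)+o_p(\lambda_n)(|M|+|\hat M|). \tag{S.6}$$

This is immediate for (2.1). AIC and GCV minimize $\mathrm{RSS}(m)g(|M|/n)$, with $g(x)=e^{2x}$ or $(1-x)^{-2}$. Comparison with $F_{\bar P}$ and (S.5) give $\mathrm{RSS}(\hat m)/n\to\sigma^2$. The left side of (S.6) is at most $\mathrm{RSS}(\hat m)\{1-g(|\hat M|/n)/g(|M|/n)\}$, and expanding $g$ gives the claim.

Under (2.2), inequalities (S.5) and (S.6) imply, for each fixed $\eta>0$,

$$\|x_{\hat m}\|^2+n\tau|\hat M|\le(1+\eta)(\|x_m\|^2+n\tau|M|)+O_p(1). \tag{S.7}$$

With (S.1), this yields

$$R(\hat m)+\tau|\hat M|\le2\{R(m)+\tau|M|\}+O_p(n^{-1})+o_p(\bar P^{-2a}). \tag{S.8}$$

Take $m=F_{Q_n}$ with $Q_n=\lceil\tau^{-1/(2a+1)}\rceil$. Since $Q_n\to\infty$ and $Q_n=o(\bar P)$, we get

$$R(\hat m)=O_p(Q_n^{-2a})=O_p(\tau Q_n),\qquad |\hat M|=O_p(Q_n). \tag{S.9}$$

If $\beta$ is not a spline, then $R_P>0$ for every $P$, so $\hat P\to\infty$ in probability.

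**Lemma 4.** *Assume (2.2). There is $\Gamma=O_p(1)$ such that*

$$R(\hat m)-R_Q\le\Gamma\tau Q\quad\text{for every multiple }Q\text{ of }\hat P. \tag{S.10}$$

*If $\beta$ is not a spline, then, uniformly over candidates $m=(\hat P,M)$,*

$$R(\hat m)+\tau|\hat M|\le R(m)+\tau|M|+o_p(\tau\hat P). \tag{S.11}$$

*Proof.* For $Q\le\bar P$, inequality (S.6) with $m=F_Q$ gives $\|(H_Q-H_{\hat m})\boldsymbol Y\|^2=O_p(n\tau Q)$. Also $\|H_Q\varepsilon\|^2=O_p(Q)$. Thus (S.3) proves (S.10). For $Q>\bar P$, use (S.9).

For (S.11), we need only consider $m$ with $R(m)\le R(\hat m)+\tau|\hat M|$. These candidates, including $\hat m$, have $R(m)-R_{\hat P}=O_p(\tau\hat P)$. Since $\hat P\to\infty$, Lemma 3 gives

$$\begin{aligned}\mathrm{RSS}(m)-\mathrm{RSS}(F_{\hat P})&=\|y_{m,\hat P}\|^2+2\varepsilon^Ty_{m,\hat P}+\varepsilon^T(H_{\hat P}-H_m)\varepsilon\\&=n\{R(m)-R_{\hat P}\}+\sigma^2(\hat P+d-|M|)+o_p(n\tau\hat P).\end{aligned}$$

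Substitute this into (S.6). ∎

### S3. Proof of Theorem 1

(a) The set $\hat N$ consists of at most $k$ intervals, where

$$k=1+\min\{\hat P+d,\ |\hat M|/d_A(\hat P)\}.$$

Since $d_A(P)\to\infty$, (S.9) gives $k=o_p(Q_n)$. Hence $k^{2a}R(\hat m)\to0$ in probability.

Fix $g\in C_c^\infty(0,1)$ and $\eta\in(0,1)$, and put $h=\eta/k$. By mollifying an indicator, choose $\zeta\in C_c^\infty(\operatorname{int}\hat N)$ with $0\le\zeta\le1$ and $|\zeta^{(j)}|\le C_jh^{-j}$. We can arrange that $\zeta=1$ on $\hat N$ outside a set of measure $6\eta$. By interpolation, $\|\zeta g\|_a\le C_gh^{-a}$.

Since $\beta_{\hat m}$ vanishes on $\hat N$, assumption (A2) gives

$$|\langle\beta,\zeta g\rangle|=|\langle\beta-\beta_{\hat m},\zeta g\rangle|\le C_g(k/\eta)^aR(\hat m)^{1/2}=o_p(1).$$

Therefore

$$\int_{\hat N}\beta^2\le\sup_{|E|\le6\eta}\int_E\beta^2+\|\beta\|\,\|\beta-g\|+o_p(1).$$

Letting $\eta\to0$ and $g\to\beta$ shows that $\int_{\hat N}\beta^2\to0$ in probability, which implies (a).

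(b) Here $n\tau=\sigma^2$ and $L(m)=\|x_m\|^2+\varepsilon^TH_m\varepsilon$. By (S.2) and (S.7), we have $L(\hat m)\le(1+\eta)\min_mL(m)+O_p(1)$ for every $\eta>0$.

Only finitely many candidates have $|M|$ below a given bound, and each has $\|x_m\|^2\to\infty$ in probability. Thus $\min_mL(m)\to\infty$ in probability, and (b) follows. ∎

### S4. Proof of Theorem 2

Let $J\subset(0,1)$ be an open interval on which $\beta=0$ almost everywhere. The next two lemmas are deterministic. They concern a sequence of candidates $m=(P,M)$ with $P\to\infty$ and a sequence of numbers $\tau>0$. We suppress the sequence index and put

$$e=(\beta-\beta_m)/\sqrt{\tau P}.$$

**Lemma 5.** *Assume (A2). Then (A3′) implies (A3). Suppose also that case (i) or (ii) of Theorem 2 holds, and that $R(m)-R_Q\le C\tau Q$ for all multiples $Q$ of $P$. Then:*

*(L1) $\chi e$ is bounded in $H^{-a}$ for every $\chi\in C_c^\infty(J)$.*

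*(L2) Let $\chi_1\in C_c^\infty(J)$ equal one near a compact interval $J'$. If $u\in L^2$ is supported in $J'$ and tends weakly to zero in $H^{-a}$, then $\langle(1-\chi_1)e,u\rangle_K\to0$.*

*Proof.* Under (A3′), if $v$ vanishes on an interval, then $\mathcal D^*Kv=0$ there in the sense of distributions. On that interval, $Kv$ therefore lies in a fixed $2a$-dimensional space of smooth functions. Since $\|Kv\|\le C\|v\|_K$, the functions $Ku_k$ in (A3) are bounded with all derivatives near $V$. This proves (A3).

*Case (i).* Take $Q=r^jP$ with $j\ge1$. By (A5),

$$E_Q\le2^{-j}E_P,\qquad \|\Pi_Q\beta-\beta_P\|\ge E_P-E_Q\ge E_P/2.$$

Lemma 1(a) and (b) give

$$R_P^{1/2}\ge\|\Pi_Q\beta-\beta_P\|_K-\|\beta-\Pi_Q\beta\|_K\ge Q^{-a}E_P(c-C2^{-j}).$$

Fixing a large $j$, we find $R_P\ge cP^{-2a}E_P^2$. On the other hand, $R_{lP}\le C(lP)^{-2a}E_P^2$. For a fixed large integer $l$, it follows that $R_{lP}\le R_P/2\le R(m)/2$.

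The hypothesis with $Q=lP$ now gives $R(m)\le C\tau P$, so $\|e\|_K$ is bounded. Lemma 1(d) gives (L1), and (A3) gives (L2).

*Case (ii).* Here $\|e\|_K$ may be unbounded, and we use a duality argument of Aubin–Nitsche type. Put $g_l=\beta_{2^{l+1}P}-\beta_{2^lP}$. Then $g_l$ is $K$-orthogonal to $S_{2^lP}$, and

$$\|g_l\|_K^2\le R(m)-R_{2^{l+1}P}\le C\tau2^lP.$$

Let $p=(\beta-\beta_P)/\sqrt{\tau P}$. For $\psi\in C_c^\infty(0,1)$, assumption (A3′) and Lemma 1(a) give

$$|\langle p,\psi\rangle|\le\sum_{l\ge0}\frac{|\langle g_l,\mathcal D\psi-\Pi_{2^lP}\mathcal D\psi\rangle_K|}{\sqrt{\tau P}}\le C\sum_{l\ge0}2^{l/2}(2^lP)^{-a}\|\psi\|_{2a}\le CP^{-a}\|\psi\|_{2a}.$$

Thus $\|\chi p\|_{-2a}\le CP^{-a}$. On $J$, the function $p$ agrees with a spline in $S_P$. The last display and Lemma 1(b), with $\gamma=2a$, therefore give $\|\chi p\|\le CP^a$. Hence

$$\|\chi p\|_{-a}\le\|\chi p\|^{1/2}\|\chi p\|_{-2a}^{1/2}\le C.$$

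Also $\|e-p\|_K^2=\{R(m)-R_P\}/(\tau P)\le C$. Lemma 1(d) now proves (L1).

For (L2), choose an open interval $J''\supset J'$ on which $\chi_1=1$. There, $h=K\{(1-\chi_1)e\}$ lies in the finite-dimensional solution space $\mathcal N$ of $\mathcal D^*h=0$.

Given $z\in C_c^\infty(J'')$, take $z_P\in S_P$ supported in $J''$ with $z_P\to z$ in $L^2$. Since $p$ is $K$-orthogonal to $S_P$,

$$\langle h,z_P\rangle=\langle e-p,z_P\rangle_K-\langle\chi_1e,z_P\rangle_K=O(1).$$

Apply this to $2a$ functions $z$ that separate the elements of $\mathcal N$. Their approximations $z_P$ do so uniformly for large $P$. Thus $h$ is bounded in $\mathcal N$, and $\langle h,u\rangle\to0$. ∎

The next lemma removes a null interval from the model. We cut where the residual has little energy, as in De Giorgi's slicing argument, and locate the cuts with a defect measure (Gérard, 1991).

**Lemma 6.** *Assume (A2), (A3), and (L1)–(L2) along every subsequence. Suppose that*

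$$R(m)+\tau|M|\le R(m')+\tau|M'|+o(\tau P)$$

*uniformly over candidates $m'=(P,M')$. Then $|A(m)\cap I|\to0$ for every compact interval $I\subset J$.*

*Proof.* Suppose that $|A(m)\cap I|\ge\delta>0$ along a subsequence.

*Step 1: choosing the cuts.* Choose $J'$ and $\chi_1$ as in (L2), with $I\subset\operatorname{int}J'$. Along a further subsequence, $\chi_1e$ converges weakly in $H^{-a}$ to some $f$. Put $g=\chi_1e-f$.

Let $\Lambda^{-a}$ be the Fourier multiplier $(1+\xi^2)^{-a/2}$. We may assume that $|\Lambda^{-a}g|^2dt$ converges vaguely to a finite measure $\mu$. For $\phi\in C_c^\infty(\mathbb R)$, the commutator $[\Lambda^{-a},\phi]$ is bounded from $H^{-a-1}$ to $L^2$. By Rellich's theorem, $g\to0$ in $H^{-a-1}$. Therefore

$$\|\phi g\|_{-a}^2\to\int\phi^2\,d\mu. \tag{S.12}$$

Choose $t_1<t_2$ in $\operatorname{int}J'$, neither an atom of $\mu$, with $I\subset(t_1,t_2)$. For small $h>0$, let $U\subset J'$ be the open $2h$-neighborhood of $\{t_1,t_2\}$. Take smooth functions $\chi$ and $\omega$ with values in $[0,1]$ such that

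- $\chi=1$ on $[t_1,t_2]$, and $\chi$ is supported in $(t_1-h,t_2+h)$;
- $\omega=1$ near $[t_1-h,t_1]\cup[t_2,t_2+h]$, and $\omega$ is supported in $U$.

*Step 2: modifying the spline.* Write $b=\beta_m/\sqrt{\tau P}=\sum_{j\in M}b_jB_j$, so that $e=-b$ on $J$. Choose points $\theta_j\in\operatorname{supp}B_j$, and put

$$Tb=\sum_j\chi(\theta_j)b_jB_j,\qquad z=\chi b-Tb=\sum_jb_j\{\chi-\chi(\theta_j)\}B_j.$$

For large $P$, the function $z$ is supported in a fixed compact subset of $U$. The coefficient bound in S1 and Lemma 1(b) give

$$\|z\|\le CP^{-1}P^a\|\chi_1e\|_{-a}=O(P^{a-1}).$$

By Lemma 1(c), some combination $s$ of B-splines supported in $U$ has $\|z-s\|_{-a}\to0$. Thus $Tb+s=-\chi e+o(1)$ in $H^{-a}$.

Since $a>1/2$, the map $t\mapsto\delta_t$ is continuous into $H^{-a}$. By mollification and Riemann sums, $\chi f$ is a limit of finite combinations of point masses in $\operatorname{int}J'$. Each point mass is in turn a limit of normalized B-splines. A diagonal argument gives $w\to\chi f$ in $H^{-a}$, where $w\in S_P$ uses at most $k_P$ B-splines supported in $J'$. We let $k_P\to\infty$ so slowly that $k_P(d_A+d_N)=o(P)$.

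Put $u=-Tb-s-w$. Then $u$ is supported in $J'$ and $u=\chi g+o(1)$ in $H^{-a}$. In particular, $u$ tends weakly to zero. The modified spline is $b'=b+u$, and its normalized residual is $e-u$.

*Step 3: the change in error.* By (L2) and weak convergence,

$$\begin{aligned}\|e-u\|_K^2-\|e\|_K^2&=\|\chi g\|_K^2-2\langle g,\chi g\rangle_K+o(1)\\&=-\|\chi g\|_K^2-2\langle(1-\chi)g,\chi g\rangle_K+o(1).\end{aligned}$$

The functions $(1-\omega)\chi$ and $1-\chi$ have disjoint supports, and so do $(1-\omega)(1-\chi)$ and $\omega\chi$. By (A3), the last inner product equals $\langle\omega(1-\chi)g,\omega\chi g\rangle_K+o(1)$. Now (A2) and (S.12) give

$$\|e-u\|_K^2\le\|e\|_K^2+C_0\mu(U)+o(1),$$

where $C_0$ does not depend on $h$.

*Step 4: the change in dimension.* Delete from $M$ all indices whose B-splines are supported in $[t_1,t_2]$. For large $P$, this removes at least $\delta P/(d+1)$ indices. Add the two blocks of indices whose B-splines are supported in $U$, and the indices used by $w$. The resulting set contains every index used by $b'$.

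These changes create $O(k_P)$ short runs and gaps. Lengthening the short runs and then filling the short gaps costs $o(P)$ indices. We obtain a candidate $m'=(P,M')$ with $b'\in V_{m'}$ and

$$\frac{R(m')+\tau|M'|-R(m)-\tau|M|}{\tau P}\le C_0\mu(U)+8h-\frac{\delta}{d+1}+o(1).$$

As $h\to0$, we have $\mu(U)\to0$. For small $h$, the display contradicts the hypothesis. ∎

*Completion of the proof.* In both cases of Theorem 2, $\beta$ is not a spline. Suppose that $\Pr(|\hat A\cap I|>\delta)$ stays above a positive constant along a subsequence. By Lemma 4, we can choose outcomes in these events along which $\hat P\to\infty$, $\Gamma$ is bounded, and the remainder in (S.11) is $o(\tau\hat P)$. This contradicts Lemmas 5 and 6.

Thus $|\hat A\cap I|\to0$ in probability for every compact interval $I\subset(0,1)\setminus\operatorname{supp}\beta$. By (A4), finitely many such intervals cover $N(\beta)$ up to a set of arbitrarily small measure. Theorem 1(a) completes the proof. ∎

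### S5. Proof of Theorem 3

Sufficiency is Theorem 2(ii). For necessity, let $\beta\in S_{P_0}$ and write $\lambda=\lambda_n$.

Taking $m=F_{P_0}$ in (S.7) gives $\|x_{\hat m}\|^2+|\hat M|=O_p(1)$. Hence $\hat P=O_p(1)$, and $\beta\in V_{\hat m}$ with probability tending to one.

Call $m$ *correct* if $\beta\in V_m$, and *exact* if also $A(m)=\operatorname{supp}\beta$. A correct candidate that is not exact includes a null cell, of length $1/P$.

Let $\mathbb G$ be a centered Gaussian process with covariance $\langle\cdot,\cdot\rangle_K$. Put $\Xi_m=\sum_i\mathbb G(v_i)^2$, where $(v_i)$ is a $K$-orthonormal basis of $V_m$. By the central limit theorem and Lemma 2,

$$\{\|\varepsilon\|^2-\mathrm{RSS}(m)\}/\sigma^2\ \Rightarrow\ \Xi_m,$$

jointly over any finite set of correct candidates.

Define $T_*=\sup_{m\text{ exact}}(\Xi_m-\lambda|M|)$, over all levels $P$, with $\sup\emptyset=-\infty$. Since $\lambda>1$, the chi-square tail bound and (S.4) give $T_*<\infty$ almost surely. Moreover, $T_*$ depends only on the restriction of $\mathbb G$ to the $K$-closure $\mathcal H_0$ of the functions supported in $\operatorname{supp}\beta$.

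Let $v\in S_{P_0}$ be a constant function with $\|v\|_K=1$. Applying (A2) with a bump $\psi$ in a null cell shows that $v\notin\mathcal H_0$. Given the restriction of $\mathbb G$ to $\mathcal H_0$, the variable $\mathbb G(v)$ is therefore nondegenerate normal. Since $\Xi_{F_{P_0}}\ge\mathbb G(v)^2$,

$$\pi:=\Pr\{\Xi_{F_{P_0}}-\lambda(P_0+d)>T_*+1\}>0.$$

Choose $P_1\ge P_0$ with $\limsup\Pr(\hat P>P_1)<\pi/2$. By (S.6) and the joint convergence above,

$$\limsup\Pr(\hat m\text{ is exact},\ \hat P\le P_1)\le1-\pi.$$

Consequently, $\liminf\Pr\{|\hat N\triangle N(\beta)|\ge1/P_1\}\ge\pi/2$. ∎

### S6. Proof of Theorem 4

(a) By (S.1), $\|x_{F_{\bar P}}\|^2=O_p(n\bar P^{-2a})=o_p(\bar P)$. Comparing $\hat m$ with $F_{\bar P}$ in (S.5) and (S.6) gives

$$(1-\lambda_n)\sigma^2(\bar P+d-|\hat M|)\le o_p(\bar P).$$

Hence $|\hat A|\ge(|\hat M|-d)/\bar P\to1$ in probability.

(b) Put $\alpha=\min(a,1)$ and $k=\lceil\tau^{-1/(2\alpha+1)}\rceil$. Since $\alpha>1/2$, we have $k(d_A+d_N)=o(\bar P)$.

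Divide $[0,1]$ into $k$ equal intervals $I_l$, and choose a B-spline $B_{j_l}$ of level $\bar P$ supported in each. Define

$$s=\sum_l\Big(\int_{I_l}\beta\Big)B_{j_l}\Big/\!\int B_{j_l}.$$

The scaled Sobolev inequality bounds the oscillation of $\phi\in H^\alpha$ on $I_l$ by $Ck^{1/2-\alpha}$ times its $H^\alpha(I_l)$ seminorm. Summing over $l$ gives $|\langle\beta-s,\phi\rangle|\le Ck^{-\alpha}\|\beta\|\|\phi\|_\alpha$. Thus $\|\beta-s\|_K^2\le Ck^{-2\alpha}\le C\tau k$.

Enlarge $\{j_l\}$ to a candidate with $O\{k(d_A+d_N)\}$ indices. The derivation of (S.8) applies to the restricted search, and gives $|\hat M|=O_p\{k(d_A+d_N)\}$. Hence $|\hat A|\le(d+1)|\hat M|/\bar P\to0$ in probability.

(c) Fix a small $\ell\in(0,1/4)$, and put $\rho=1-\ell$ and $q=d+2$. Let $Z$ be a standard Brownian motion. Set $X(t)=Z(t)$ for $t\le1/2$, and for $t>1/2$ set

$$X(t)=Z(\tfrac12)+\sqrt{1-\rho^2}\,\{Z(t)-Z(\tfrac12)\}+\rho(2\ell)^{-1/2}Z\{\ell(2t-1)\}.$$

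Write $\tilde u(t)=\int_t^1u$. Let $\mathcal U$ be the unitary rescaling from $L^2(\frac12,1)$ to $L^2(0,\ell)$, with its values extended by zero. Integration by parts gives

$$\|u\|_K^2=\|\tilde u+\rho\,\mathcal U\tilde u\|^2_{L^2(0,1/2)}+(1-\rho^2)\|\tilde u\|^2_{L^2(1/2,1)}. \tag{S.13}$$

This is equivalent to the squared Brownian norm $\|\tilde u\|^2$, so (A2) holds with $a=1$. Take

$$\beta(t)=(\ell-t)_+^{d+1}+\ell\,(\tfrac12-t)_+^{d+1}.$$

Then $A(\beta)=[0,\frac12)$ and $E_P\asymp P^{-d-1}$, so (A4) and (A5) hold. Below, constants depend only on $d$, and $P$ is large in terms of $\ell$.

*Candidates with nearly the right region.* Suppose that $|A(m)\triangle A(\beta)|<\ell/4$. Then $|M|\ge cP$, and at most $\ell P/4+1$ cells of $A(m)$ meet $(\frac12,1)$. For $s\in V_m$, the function $\tilde s+\rho\,\mathcal U\tilde s$ therefore has at most $2\ell P$ polynomial pieces on $(0,\ell)$, each of degree less than $q$.

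On that interval, $\tilde\beta$ is a polynomial with $|\tilde\beta^{(q)}|\ge1$. A piece of length $h$ contributes at least $ch^{2q+1}$ to the squared error. Convexity and (S.13) give $R(m)\ge c\ell P^{-2q}$. Hence

$$R(m)+\tau|M|\ge c_1\ell^{1/(2q+1)}\tau^{2q/(2q+1)}. \tag{S.14}$$

*Full candidates.* The functions $\tilde s$, for $s\in S_P$, are exactly the splines of degree $d+1$ that vanish at 1. Let $s_0$ be a local quasi-interpolant of $\tilde\beta$ of that degree, and put $D=\tilde\beta-s_0$. Then $|D|+P^{-1}|D'|$ is

- at most $CP^{-q}$ on $[0,\ell+C/P]$;
- at most $C\ell P^{-q}$ elsewhere;
- zero beyond $\frac12+C/P$.

Let $D_1=\mathcal U^{-1}(D|_{(0,\ell)})$. It satisfies $|D_1|\le C\ell^{1/2}P^{-q}$ and $|D_1'|\le C\ell^{3/2}P^{1-q}$.

Form $s_1$ from the B-splines of degree $d+1$ that are supported in $[\frac12,1]$ and vanish at 1. As the coefficient of each, take a value of $D_1$ on its support. By the partition of unity property,

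$$\|s_1\|^2\le C\ell P^{-2q},\qquad \|D_1-s_1\|^2\le\{C\ell^3+o(1)\}P^{-2q}.$$

The $o(1)$ term comes from the cells next to the two endpoints.

Take $\tilde s=s_0+s_1$, so that $\tilde\beta-\tilde s=D-s_1$. The function in the first norm of (S.13) is then

$$D1_{(\ell,1/2)}+\mathcal U(D_1-\rho s_1+\rho D).$$

Using $1-\rho=\ell$ in both terms of (S.13), we obtain $R_P\le C\ell^2P^{-2q}$. With $P=\lceil(\ell^2/\tau)^{1/(2q+1)}\rceil$, this gives

$$R_P+\tau(P+d)\le C_1\ell^{2/(2q+1)}\tau^{2q/(2q+1)}. \tag{S.15}$$

Choose $\ell$ so small that $4C_1\ell^{1/(2q+1)}<c_1$. The remainders in (S.8) are $o_p(\tau^{2q/(2q+1)})$, and $\hat P\to\infty$ in probability. By (S.8) and (S.15), the probability that $\hat m$ satisfies (S.14) tends to zero. This proves (c) with $\delta=\ell/4$. ∎

## References

Birgé, L. and P. Massart (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields 138*, 33–73.

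Brunel, É., A. Mas, and A. Roche (2016). Non-asymptotic adaptive prediction in functional linear models. *J. Multivariate Anal. 143*, 208–232.

Cai, T. T. and M. Yuan (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc. 107*, 1201–1216.

Demko, S., W. F. Moss, and P. W. Smith (1984). Decay rates for inverses of band matrices. *Math. Comp. 43*, 491–499.

Gérard, P. (1991). Microlocal defect measures. *Comm. Partial Differential Equations 16*, 1761–1794.

Guan, T., Z. Lin, and J. Cao (2020). Estimating truncated functional linear models with a nested group bridge approach. *J. Comput. Graph. Statist. 29*, 620–628.

Hall, P. and G. Hooker (2016). Truncated linear models for functional data. *J. R. Stat. Soc. Ser. B 78*, 637–653.

Huang, Y. and Q. Wang. A functional information criterion for region selection in functional linear models. *Statist. Sinica*, doi:10.5705/ss.202019.0409.

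James, G. M., J. Wang, and J. Zhu (2009). Functional linear regression that's interpretable. *Ann. Statist. 37*, 2083–2108.

Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist. 15*, 958–975.

Lin, Z., J. Cao, L. Wang, and H. Wang (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist. 26*, 306–318.

Park, A. Y., J. A. D. Aston, and F. Ferraty (2016). Stable and predictive functional domain selection with application to brain images. arXiv:1606.02186.

Ritter, K., G. W. Wasilkowski, and H. Woźniakowski (1995). Multivariate integration and approximation for random fields satisfying Sacks–Ylvisaker conditions. *Ann. Appl. Probab. 5*, 518–540.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab. 18*, no. 82.

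Schumaker, L. L. (2007). *Spline Functions: Basic Theory* (Third ed.). Cambridge University Press.

Shao, J. (1997). An asymptotic theory for linear model selection. *Statist. Sinica 7*, 221–264.

Szabó, B., A. W. van der Vaart, and J. H. van Zanten (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist. 43*, 1391–1428.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika 92*, 937–950.

Zhou, J., N.-Y. Wang, and N. Wang (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica 23*, 25–50.
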